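\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\dheat}{d_{\mathrm{heat}}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\dist}{dist}

\title{Heat Dimension Without Charts:\\
From Green's Identity to a Finite-Sample Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The heat dimension of a point cloud is a Gaussian-weighted average of rescaled
squared distances. Wang, Tian and Coskunuzer showed that on a sampled manifold
it recovers the intrinsic dimension, with a bias linear in the diffusion time
and a fluctuation set by the local sample size. Their proof starts from two
second-order expansions in local coordinates and carries the errors through a
ratio.

We give a short, complete proof of the same theorem that uses no expansion.
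Green's identity expresses the bias exactly, through terms that already have
the required order. A crude bound on Gaussian mass and one Chernoff computation
finish the argument. The hypotheses, the rates and the dependence of the
constants are unchanged.
\end{abstract}

\section{Introduction}

Many notions of dimension measure how quickly mass grows with scale. For a
point cloud $x_1,\ldots,x_m\in\mathbb R^n$, weighing mass with a Gaussian
leads to the \emph{heat dimension}
\[
  \dheat(x,t)=
  \frac{\sum_{j=1}^m\|x-x_j\|^2\,e^{-\|x-x_j\|^2/4t}}
       {2t\sum_{j=1}^m e^{-\|x-x_j\|^2/4t}} .
\]
This is one of the Heat Field Signatures of \citet{wang2026}. Their Theorem~1
bounds $|\dheat-d|$ when the points are drawn from a $d$-dimensional
submanifold $M$.

The delicate part of that theorem is the bias. The kernel has width $\sqrt t$,
yet the bias must be $O(t)$, and the constant may involve neither the volume of
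$M$ nor its third derivatives. The usual approach evaluates the expected
numerator and denominator in a chart, each with relative error $O(t)$, and then
divides.

Neither value is needed. Put $q=\|y-x\|^2/2t$ and $w=e^{-q/2}$, so that
$\dheat-d$ is the $w$-weighted sample mean of $q-d$. On a $d$-plane through
$x$,
\[
  (q-d)\,w=2t\,\Delta w .
\]
Integrating by parts moves the Laplacian onto the sampling density and leaves
the factor $t$ in front. On a curved manifold the identity gains a remainder,
which the reach controls \emph{at every point of $M$}, however far from $x$.

This note contributes:
\begin{itemize}
  \item An \textbf{exact formula for the bias}, which replaces both
  local-coordinate expansions.
  \item A \textbf{three-step proof of the full theorem}, with no Taylor
  expansion on $M$, no split into near and far regions, and no perturbation of
  a ratio.
\end{itemize}

\section{Related Work}

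\noindent\textbf{Gaussian dimension estimators.}\quad
\citet{coifman2008} read dimension from the scaling of Gaussian kernel sums.
The population version of $\dheat$ is the FLIPD field of \citet{kamkari2024},
whose small-scale limit on manifolds was established by \citet{leung2025}.
\citet{seo2026} prove an $O(t)$ bias and minimax rates, with constants that
depend on higher-order smoothness of the manifold and the density.
\citet{andersson2025} proves concentration for a two-bandwidth variant. These
two finite-sample analyses, like that of \citet{wang2026}, compare $M$ with its
tangent plane at $x$. We integrate by parts over all of $M$ instead.

\medskip
\noindent\textbf{Gaussian integration by parts.}\quad
The closest precedent for our bias formula is its flat case, which
\citet{tempczyk2024} derive from the heat equation. The Laplacian of a Gaussian
along a submanifold is the computation behind the monotonicity formula of
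\citet{huisken1990} and its weighted form \citep{ecker2004}.
\citet{colding2012} obtain Gaussian moment identities on self-shrinkers in a
similar way. Our addition is to pair this classical computation with the reach
inequality of \citet{federer1959}, which turns it into a uniform bias bound.

\medskip
\noindent\textbf{Concentration of ratios.}\quad
A deviation of a ratio of kernel sums can be rewritten as a sign condition on
one sum. \citet{singer2006} does this for graph Laplacians, and
\citet{andersson2025} for dimension estimation. We borrow the device and center
the sum at $d$, so that a single estimate covers the bias, the noise and the
self-point $x_1=x$.

\section{Heat Dimension Without Charts}

\subsection{Overview}

The proof runs as follows:
\[
  \text{Gaussian mass up to constants}
  \;\longrightarrow\;
  \text{bias by Green's identity}
  \;\longrightarrow\;
  \text{sign of one sum}.
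\]
We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $d$ and $n$, and
$a\asymp b$ if $a\lesssim b\lesssim a$. Integrals over $M$ use $d$-dimensional
volume, and $\Delta_M=\operatorname{tr}\nabla_M^2$.

\subsection{Classical Inputs}
\label{sec:inputs}

Let $M\subset\mathbb R^n$ be a compact $d$-dimensional $C^3$ submanifold
without boundary. Suppose its reach is at least $\tau$: each point $z$ with
$\dist(z,M)<\tau$ has a unique nearest point $\xi(z)\in M$. Let $H=\Delta_My$
be the mean curvature vector, where $y$ is the position vector. It is the trace
of the second fundamental form and is normal to $M$.

Besides Green's identity $\int_Mf\,\Delta_Mg=\int_Mg\,\Delta_Mf$ for
$f,g\in C^2(M)$, we use two standard facts. The first is the inequality of
\citet[Theorem~4.18]{federer1959}, with the curvature bound that it implies:
\begin{equation}
  \dist(y'-y,\,T_yM)\le\frac{\|y'-y\|^2}{2\tau}\quad(y,y'\in M),
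  \qquad\qquad \|H\|\le\frac d\tau .
  \label{eq:reach}
\end{equation}
The second is the change of variables of \citet{weyl1939} on the tube
$U_r=\{z:\dist(z,M)<r\}$, needed only up to constants. For continuous $f\ge0$,
\begin{equation}
  \int_{U_r}f(\xi(z))\,dz\;\asymp\;r^{\,n-d}\int_Mf
  \qquad(0<r\le\tau/2).
  \label{eq:tube}
\end{equation}
Appendix~\ref{app:reach} recalls how the bound on $H$ and \eqref{eq:tube}
follow from Federer's inequality.

\subsection{The Finite-Sample Guarantee}

Informally, the error of $\dheat$ is small when the kernel is narrow compared
with the geometry but still covers many samples.

\begin{theorem}[{\citealp[Theorem~1]{wang2026}}]
\label{thm:main}
Consider a compact embedded $C^3$ submanifold $M\subset\mathbb R^n$ of
dimension $d<n$, with no boundary and with reach at least $\tau>0$. Suppose
that $p$ is a $C^2$ probability density on $M$ with
\[
  0<p_{\min}\le p\le p_{\max},\qquad
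  \|\nabla_Mp\|\le Lp_{\max},\qquad
  \|\nabla_M^2p\|\le L^2p_{\max}.
\]
Let $x_1=x$ be a given point of $M$, and let $x_2,\ldots,x_m$ be independent
samples from $p$. For $t>0$ and $\delta\in(0,1)$, put
\[
  \beta=t(\tau^{-1}+L)^2,\qquad
  \mu=(m-1)\,p(x)\,(4\pi t)^{d/2},\qquad
  \ell=\log(2/\delta).
\]
There are $c,C_0,C_1,C_2>0$, determined by $d$, $n$ and $p_{\max}/p_{\min}$,
with the following property. If $\beta\le c$ and $\mu\ge C_0\ell$, then with
probability at least $1-\delta$,
\[
  |\dheat(x,t)-d|\le C_1\beta+C_2\sqrt{\ell/\mu}.
\]
\end{theorem}

The original bound has a further term $C_3/\mu$, so it follows with any
$C_3>0$. The two forms are equivalent, since $\mu\ge C_0\ell$ lets the square
root absorb that term.

\begin{proof}
Translate so that $x=0$. For $y\in M$ set
\[
  q(y)=\frac{\|y\|^2}{2t},\qquad w(y)=e^{-q(y)/2},
  \qquad\text{and let}\quad Z=\int_Mwp .
\]
We will choose $c\le1/4$, so that $r:=\sqrt t\le\tau/2$.

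\medskip
\noindent\textbf{Step 1: Gaussian mass.}\quad
We claim that
\begin{equation}
  \int_Mw\gtrsim r^d,\qquad\qquad \int_M(1+q)^2w\lesssim r^d .
  \label{eq:mass}
\end{equation}
The ball $\|z\|<r$ lies in $U_r$, and on it $\|\xi(z)\|\le2r$, so
$w(\xi(z))\ge1/e$. Hence $\int_{U_r}w\circ\xi\gtrsim r^n$. Next,
$f=(1+q)^2w$ satisfies $f(y)\lesssim e^{-\|y\|/r}$, and
$\|\xi(z)\|\ge\|z\|-r$ on $U_r$. Hence
$\int_{U_r}f\circ\xi\lesssim\int_{\mathbb R^n}e^{-\|z\|/r}\,dz\lesssim r^n$.
By \eqref{eq:tube}, both claims follow.

\medskip
\noindent\textbf{Step 2: Green's identity.}\quad
Split $y=y^\top+y^\perp$ into its parts tangent and normal to $M$ \emph{at
$y$}. Then $\nabla_Mq=y^\top/t$ and
$\Delta_Mq=(d+\langle H,y^\perp\rangle)/t$. Substituting these into
$\Delta_Mw=\bigl(\frac14\|\nabla_Mq\|^2-\frac12\Delta_Mq\bigr)w$ and using
$\|y^\top\|^2=2tq-\|y^\perp\|^2$, we get
\[
  2t\,\Delta_Mw=(q-d-R)\,w,
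  \qquad
  R=\frac{\|y^\perp\|^2}{2t}+\langle H,y^\perp\rangle .
\]
Multiply by $p$ and apply Green's identity:
\begin{equation}
  \boxed{\;\int_M(q-d)\,wp=2t\int_Mw\,\Delta_Mp+\int_MR\,wp .\;}
  \label{eq:green}
\end{equation}
Taking $y'=0$ in \eqref{eq:reach} gives $\|y^\perp\|\le tq/\tau$, and so
$|R|\le t\tau^{-2}(q^2/2+dq)$. Also $|\Delta_Mp|\le dL^2p_{\max}$. By
\eqref{eq:mass}, the right side of \eqref{eq:green} has absolute value
$\lesssim\beta\,p_{\max}r^d$, while $Z\gtrsim p_{\min}r^d$. Thus for some
$K=K(d,n,p_{\max}/p_{\min})\ge1$,
\begin{equation}
  \Bigl|\int_M(q-d)\,wp\Bigr|\le K\beta Z,
  \qquad\qquad (m-1)Z\ge\frac{\mu}{K}.
  \label{eq:bias}
\end{equation}

\medskip
\noindent\textbf{Step 3: The sign of one sum.}\quad
Let $B=\sup_{s\ge0}(s+d+1)^2e^{-s/2}\in[1,\infty)$, and choose
\[
  c=\frac1{4K},\qquad C_0=128BK,\qquad C_1=2K,\qquad C_2=\sqrt{32BK}.
\]
Then $\varepsilon:=C_1\beta+C_2\sqrt{\ell/\mu}\le1$. Fix a sign $\sigma=\pm1$
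and put $Y=\bigl(\sigma(q-d)-\varepsilon\bigr)w$. Since
$\dheat(x,t)=\sum_jq(x_j)w(x_j)\big/\sum_jw(x_j)$,
\[
  \sigma\bigl(\dheat(x,t)-d\bigr)>\varepsilon
  \quad\Longleftrightarrow\quad
  \sum_{j=1}^mY(x_j)>0 .
\]
By \eqref{eq:bias}, $\int_MYp\le(K\beta-\varepsilon)Z\le-\varepsilon Z/2$. By
the choice of $B$, $Y^2\le Bw$. In particular $|\lambda Y|\le1/4$ for
$\lambda=\varepsilon/(4B)$. As $e^u\le1+u+u^2$ for $|u|\le1$, each $j\ge2$
satisfies
\[
  \E\,e^{\lambda Y(x_j)}
  \le1-\frac{\lambda\varepsilon Z}{2}+\lambda^2BZ
  \le\exp\Bigl(-\frac{\varepsilon^2Z}{16B}\Bigr),
\]
and the factor for $j=1$ is at most $e^{1/4}$. Markov's inequality,
independence and \eqref{eq:bias} now give
\[
  \mathbb P\Bigl(\sum_{j=1}^mY(x_j)>0\Bigr)
  \le\exp\Bigl(\frac14-\frac{\varepsilon^2\mu}{16BK}\Bigr)
  \le e^{1/4-2\ell}\le e^{-\ell}=\frac\delta2,
\]
because $\varepsilon^2\mu\ge32BK\ell$ and $\ell>\log2>1/4$. A union bound over
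the two signs completes the proof.
\end{proof}

\subsection{Discussion}

\noindent\textbf{Comparison with the original proof.}\quad
\citet{wang2026} invoke their two expansions as standard and do not derive
them. A derivation with the stated constants needs a chart of radius comparable
to $\tau$, second-order bounds on its distortion of distance and volume, and a
Taylor expansion of $p$ whose linear term cancels. It also needs a
volume-growth bound outside the chart, because $p(x)\tau^d$ can be arbitrarily
small. Steps~1 and~2 replace all of this. Step~3 replaces the part of the proof
that they write out. Table~\ref{tab:compare} lists the differences.

\begin{table}[ht]
\centering
\caption{\textbf{Ingredients of the two proofs.}}
\label{tab:compare}
\smallskip
\small
\begin{tabular}{lll}
\toprule
 & \citet{wang2026} & This note\\
\midrule
Gaussian integrals & evaluated to relative error $O(\beta)$
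                   & bounded up to constants\\
Source of the value $d$ & moments on the tangent plane
                   & the Laplacian of $\|y\|^2$\\
Concentration & two Bernstein bounds & one Chernoff computation\\
Random denominator & errors propagated through a ratio & cleared\\
Self-point & separate ratio estimate & one bounded summand\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Hypotheses used.}\quad
The bound on $\nabla_Mp$ plays no role, and the Hessian of $p$ enters only
through its trace. Theorem~\ref{thm:main} therefore remains true when both
derivative bounds are replaced by $|\Delta_Mp|\le dL^2p_{\max}$, with $L\ge0$.

\medskip
\noindent\textbf{An exact example.}\quad
For the uniform density on a round $2$-sphere of radius $\tau$, the variable
$q$ is uniform on $[0,2\tau^2/t]$ and $R=t\tau^{-2}(q^2/2-2q)$. Direct
integration shows that both sides of \eqref{eq:green} equal $-2e^{-\tau^2/t}$.

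\section{Conclusion}

Heat dimension approximates intrinsic dimension because $(q-d)w$ equals
$2t\,\Delta_Mw$ up to a term that the reach controls. Once this is written
down, the finite-sample theorem requires only the order of magnitude of the
Gaussian mass and an elementary tail bound.

\begin{thebibliography}{99}

\bibitem[Andersson(2025)]{andersson2025}
M.~Andersson.
Concentration bounds for intrinsic dimension estimation using Gaussian kernels.
arXiv:2512.04861, 2025.

\bibitem[Coifman et~al.(2008)]{coifman2008}
R.~R. Coifman, Y.~Shkolnisky, F.~J. Sigworth, and A.~Singer.
Graph Laplacian tomography from unknown random projections.
\emph{IEEE Trans. Image Process.}, 17:1891--1899, 2008.

\bibitem[Colding and Minicozzi(2012)]{colding2012}
T.~H. Colding and W.~P. Minicozzi~II.
Generic mean curvature flow I; generic singularities.
\emph{Ann. of Math.}, 175:755--833, 2012.

\bibitem[Ecker(2004)]{ecker2004}
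K.~Ecker.
\emph{Regularity Theory for Mean Curvature Flow}.
Birkh\"auser, 2004.

\bibitem[Federer(1959)]{federer1959}
H.~Federer.
Curvature measures.
\emph{Trans. Amer. Math. Soc.}, 93:418--491, 1959.

\bibitem[Huisken(1990)]{huisken1990}
G.~Huisken.
Asymptotic behavior for singularities of the mean curvature flow.
\emph{J. Differential Geom.}, 31:285--299, 1990.

\bibitem[Kamkari et~al.(2024)]{kamkari2024}
H.~Kamkari, B.~L. Ross, R.~Hosseinzadeh, J.~C. Cresswell, and G.~Loaiza-Ganem.
A geometric view of data complexity: Efficient local intrinsic dimension
estimation with diffusion models.
\emph{Advances in Neural Information Processing Systems}, 37, 2024.

\bibitem[Leung et~al.(2025)]{leung2025}
K.~K. Leung, R.~Hosseinzadeh, and G.~Loaiza-Ganem.
On convolutions, intrinsic dimension, and diffusion models.
\emph{Transactions on Machine Learning Research}, 2025.

\bibitem[Seo et~al.(2026)]{seo2026}
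J.~Seo, W.~Jeong, and J.~Kim.
Minimax rate for diffusion-guided local intrinsic dimension estimation based on
Fokker--Planck equation.
arXiv:2609.04822, 2026.

\bibitem[Singer(2006)]{singer2006}
A.~Singer.
From graph to manifold Laplacian: The convergence rate.
\emph{Appl. Comput. Harmon. Anal.}, 21:128--134, 2006.

\bibitem[Tempczyk et~al.(2024)]{tempczyk2024}
P.~Tempczyk, {\L}.~Garncarek, D.~Filipiak, and A.~Kurpisz.
A Wiener process perspective on local intrinsic dimension estimation methods.
arXiv:2406.17125, 2024.

\bibitem[Wang et~al.(2026)]{wang2026}
Y.~Wang, Y.~Tian, and B.~Coskunuzer.
Heat Field Signatures: From point clouds to smooth geometry.
arXiv:2609.07975, 2026.

\bibitem[Weyl(1939)]{weyl1939}
H.~Weyl.
On the volume of tubes.
\emph{Amer. J. Math.}, 61:461--472, 1939.

\end{thebibliography}

\appendix
\section{Classical Inputs: Details}
\label{app:reach}

For convenience we recall the standard arguments behind
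Section~\ref{sec:inputs}. Write $\II$ for the second fundamental form of $M$.

\paragraph{Curvature.}
In Federer's inequality, let $y'\to y$ along a curve in $M$ with unit velocity
$v$ at $y$. This gives $\|\II(v,v)\|\le1/\tau$, and taking the trace gives
$\|H\|\le d/\tau$.

\paragraph{Tubes.}
Let $r\le\tau/2$, and consider pairs $(y,\nu)$ with $y\in M$, $\nu\perp T_yM$
and $\|\nu\|<r$. For $y'\in M$, Federer's inequality gives
\[
  \|y+\nu-y'\|^2\ge\|\nu\|^2+(1-\|\nu\|/\tau)\,\|y'-y\|^2,
\]
so $\xi(y+\nu)=y$. Conversely, $z-\xi(z)$ is normal to $M$ at $\xi(z)$ for each
$z\in U_r$. Hence $(y,\nu)\mapsto y+\nu$ is a bijection onto $U_r$. Its
differential is block triangular in tangent and normal directions, with
determinant $\det(I_d-\langle\II,\nu\rangle)\in[2^{-d},(3/2)^d]$. Each normal
ball has volume $\asymp r^{n-d}$, and \eqref{eq:tube} follows.

\end{document}
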